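# Convergence of Fixed-Step Approximated PDHG for Total Variation Wavelet Inpainting via Two Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhou introduced an approximated primal-dual hybrid gradient (PDHG) algorithm for total variation wavelet inpainting. They proved that it converges for combination parameter $\theta=1$ and fixed step sizes with a sufficiently small product. We give a shorter proof under the same step size bound. After a shear of the coordinates, each iterate is the sum of two nearest-point projections. Adding the two projection inequalities completes a square, and this is the only estimate needed. The argument is an elementary form of the known link between PDHG and Douglas–Rachford splitting. The original statement attaches an iteration index to the step sizes, although its proof keeps them fixed. We show that the statement is false for arbitrarily varying step sizes, and true for step sizes of bounded variation whose limits are positive and satisfy the same bound.

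**Key words.** total variation, wavelet inpainting, PDHG, projection, convergence.

## 1 Introduction

### 1.1 Total Variation Wavelet Inpainting

Wavelet inpainting is the reconstruction of an image $u\in\mathbb R^N$ when only some of its wavelet coefficients are known. Let $A$ be an invertible wavelet transform, not necessarily orthogonal. Let $S$ consist of $m$ distinct rows of the identity matrix, and put $A_s=SA$. Given the received coefficients $f\in\mathbb R^m$, the noiseless model of Chan, Shen and Zhou [4] is

$$\min_u\ TV(u)\quad\text{subject to}\quad A_su=f. \tag{1}$$

Here $TV(u)=\max_{p\in X}p^TDu$, the matrix $D\in\mathbb R^{2N\times N}$ is the discrete gradient, and

$$X=\{p\in\mathbb R^{2N}: p_i^2+p_{N+i}^2\le1,\ i=1,\dots,N\}.$$

Fix $\alpha>0$ and write $K=\alpha D$. Ye and Zhou [16] approach (1) through the minimax problem

$$\max_\lambda\min_u\max_{p\in X}\ \Phi(u,p,\lambda),\qquad \Phi(u,p,\lambda):=p^TKu+\tfrac12\|A_su-f-\lambda\|^2-\tfrac12\|\lambda\|^2. \tag{2}$$

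Their algorithm adds a multiplier update and a preconditioner to PDHG. Their main result [16, Theorem 3.2] says that its iterates converge to a saddle point of (2) when $\theta=1$ and the step sizes obey the bound (7) below. Our purpose is to prove this result with as little machinery as possible.

### 1.2 Related Convergence Proofs

PDHG goes back to Zhu and Chan [17]. Chambolle and Pock [3] proved convergence for $\theta=1$ by summing primal-dual estimates and bounding the cross terms. The shortest proofs known to us follow one of two later routes.

The first route, due to He and Yuan [8] and followed in [16], identifies PDHG with a proximal point method. One proves that a coupled block matrix is positive definite, writes down the optimality conditions of the subproblems, and rearranges them into a variational inequality. One then checks that the saddle operator is monotone and deduces that the distance to a solution decreases. Lu and Yang [11] give a particularly compact account of this viewpoint, aimed at ergodic rates.

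The second route, due to O'Connor and Vandenberghe [13], is the closest to ours. They add a variable constrained to be zero and extend the linear operator, for instance by a matrix square root. PDHG then becomes Douglas–Rachford splitting, whose convergence theorem [10] applies. The identification uses formulas for proximal maps of conjugate and composite functions. Moursi and Zinchenko [12] give an exposition, and Condat *et al.* [7] treat a more general scheme in a similar way.

Other work has enlarged the admissible parameter range for ordinary PDHG; see Condat [6], Banert *et al.* [1] and Upadhyaya [15]. Varying step sizes are studied in [2].

We take from [13] the idea of a block constrained to be zero. What we add is a choice of coordinates and block diagonal weights in which the whole scheme of [16], including its multiplier and preconditioner, consists of two projections. This is verified by expanding one squared distance. Compared with the first route, there is no positivity lemma for a coupled matrix, no system of optimality conditions for the iterates, and no saddle operator. Compared with the second, there is no matrix square root, no proximal calculus, and no appeal to a splitting theorem.

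The remaining two steps are classical, and we prove them in full. They are the firm nonexpansiveness calculation of Lions and Mercier [10], which here is a single addition, and a compactness argument in the manner of Krasnosel'skii [9].

Section 2 recalls the algorithm and describes its stationary points. Section 3 contains the proof. Section 4 treats varying step sizes, and Section 5 concludes.

## 2 Algorithm

### 2.1 The Approximated PDHG Algorithm

Let $Q$ be any symmetric positive definite matrix, let $q_N$ be its least eigenvalue, and write $\|u\|_Q^2=u^TQu$. Let $\Pi_X$ be the Euclidean projection onto $X$. With $\theta=1$ and step sizes $\tau,\sigma>0$, the scheme [16, (19)–(22)] is

$$p^{k+1}=\Pi_X(p^k+\tau Ku^k), \tag{3}$$

$$\tilde p^{k+1}=2p^{k+1}-p^k, \tag{4}$$

$$u^{k+1}=\arg\min_u\Big\{\Phi(u,\tilde p^{k+1},\lambda^k)+\frac1{2\sigma}\|u-u^k\|_Q^2\Big\}, \tag{5}$$

$$\lambda^{k+1}=\lambda^k+f-A_su^{k+1}. \tag{6}$$

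The step size condition [16, (27)] becomes

$$\tau\sigma\|K^TK\|<q_N. \tag{7}$$

### 2.2 Stationary Points

As in [16], a solution of (2) means a saddle point, that is, a triple $(p,u,\lambda)$ with

$$p\in\arg\max_{p'\in X}\,(p')^TKu,\qquad K^Tp=A_s^T\lambda,\qquad A_su=f. \tag{8}$$

These are exactly the triples that (3)–(6) leave unchanged. Indeed, stationarity in (3) and (6) amounts to the first and third conditions, and given these, stationarity in (5) amounts to the second. The image $u$ in (8) solves (1), since every feasible $u'$ satisfies $\alpha TV(u')\ge p^TKu'=\lambda^Tf=\alpha TV(u)$.

The existence of a saddle point is taken for granted in [16], so we supply the standard argument. Give $\mathbb R^{2N}$ the norm $y\mapsto\max_{p\in X}p^Ty$, whose dual unit ball is $X$. The nonempty affine space $\{Du:A_su=f\}$ has a point $Du^*$ of least norm, with $A_su^*=f$. By the Hahn–Banach theorem, some $p^*\in X$ is orthogonal to $D(\ker A_s)$ and satisfies $(p^*)^TDu^*=TV(u^*)$. Then $K^Tp^*\in(\ker A_s)^\perp=\operatorname{range}A_s^T$, which gives (8).

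## 3 Convergence Analysis

We use one fact about the projection $P$ onto a nonempty closed convex set in a finite-dimensional inner product space:

$$|Px-Px'|^2\le\langle Px-Px',\,x-x'\rangle. \tag{9}$$

It is the sum of the nearest-point inequalities $\langle x-Px,Px'-Px\rangle\le0$ and $\langle x'-Px',Px-Px'\rangle\le0$.

By (7), the matrix $G=Q/\sigma-\tau K^TK$ is positive definite. Equip $\mathbb R^{2N}\times\mathbb R^N\times\mathbb R^m$ with the inner product whose norm is

$$|(y,u,\lambda)|^2=\tfrac1\tau\|y\|^2+\|u\|_G^2+\|\lambda\|^2,$$

and make the invertible change of variables

$$w=(p+\tau Ku,\ u,\ \lambda).$$

Let $P_C$ and $P_V$ be the projections, in this norm, onto the closed convex sets

$$C=X\times\{0\}\times\mathbb R^m,\qquad V=\{v(u):u\in\mathbb R^N\},\quad\text{where } v(u)=(\tau Ku,\ u,\ f-A_su).$$

**Lemma 3.1.** *Under (7), the iterates of (3)–(6) satisfy $w^{k+1}=Tw^k$, where*

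$$Tw=a+b,\qquad a=P_Cw,\qquad b=P_V(w-2a). \tag{10}$$

*Proof.* Take $w=w^k$. The projection onto $C$ acts blockwise, so $a=(p^{k+1},0,\lambda^k)$ by (3). Since $\tau K^TK+G=Q/\sigma$,

$$\begin{aligned}|v(u)-(w^k-2a)|^2&=\tfrac1\tau\|\tilde p^{k+1}+\tau K(u-u^k)\|^2+\|u-u^k\|_G^2+\|A_su-f-\lambda^k\|^2\\&=2\Phi(u,\tilde p^{k+1},\lambda^k)+\tfrac1\sigma\|u-u^k\|_Q^2+c,\end{aligned}$$

where $c$ does not depend on $u$. Hence $b=v(u^{k+1})$ by (5), and $a+b=w^{k+1}$ by (6). □

**Theorem 3.2** (Ye and Zhou). *Let $\tau,\sigma>0$ be fixed and satisfy (7). From any initial point, the sequence $(p^k,u^k,\lambda^k)$ generated by (3)–(6) converges to a saddle point of (2). Moreover, $|w^k-w^*|$ is nonincreasing whenever $w^*$ represents a saddle point.*

*Proof.* Apply (10) to two points, and let $\Delta$ denote the difference of corresponding quantities. By (9),

$$|\Delta a|^2\le\langle\Delta a,\Delta w\rangle,\qquad|\Delta b|^2\le\langle\Delta b,\Delta w-2\Delta a\rangle.$$

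The sum of these inequalities is $|\Delta a+\Delta b|^2\le\langle\Delta a+\Delta b,\Delta w\rangle$, or equivalently

$$|\Delta(Tw)|^2+|\Delta(w-Tw)|^2\le|\Delta w|^2.$$

Thus $T$ is continuous, and every fixed point $w^*$ of $T$ satisfies

$$|Tw-w^*|^2+|w-Tw|^2\le|w-w^*|^2\quad\text{for all }w. \tag{11}$$

By Section 2.2, fixed points exist and represent exactly the saddle points.

Choose a fixed point $w^*$. By (11), $|w^k-w^*|$ decreases to a limit $d$, so $(w^k)$ has a cluster point $\hat w$. Then $T\hat w$ is also a cluster point. Both lie at distance $d$ from $w^*$, so (11) forces $T\hat w=\hat w$. We may therefore take $w^*=\hat w$, and for this choice $d=0$. □

This completes the proof of the main theorem. The following remarks are not needed for it.

**Remark 3.3.** In the original variables,

$$|w|^2=\tfrac1\tau\|p\|^2+2p^TKu+\tfrac1\sigma\|u\|_Q^2+\|\lambda\|^2, \tag{12}$$

so the monotonicity in Theorem 3.2 holds in the same norm as in [16]. The sets $C$ and $V$ are natural because

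$$\langle(p,0,\lambda),v(u)\rangle=p^TKu-\lambda^T(A_su-f)$$

is the Lagrangian of (1), with the objective scaled by $\alpha$. Thus (1) asks us to minimize the support function of $C$ over $V$, and $T$ is the Douglas–Rachford map for that problem. The choice $\theta=1$ supplies the factor $2$ in (10) that completes the square.

**Remark 3.4.** Convergence persists if $G$ is only positive semidefinite, and in particular if equality holds in (7). For ordinary PDHG this endpoint is known [6].

To see this, replace the middle entry $u$ of $w$ and $v(u)$ by $G^{1/2}u$, and give that block the Euclidean norm. Lemma 3.1 is unchanged and a saddle point still gives a fixed point of $T$, so $w^k$ converges as above. By (10), $(p^{k+1},0,\lambda^k)$ and $v(u^{k+1})$ converge. Since $|v(u)-v(u')|^2\ge\|u-u'\|_Q^2/\sigma$, so does $u^k$. The limit triple is stationary by continuity, and hence is a saddle point.

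## 4 Varying Step Sizes

In [16] the step sizes are written $\tau_k,\sigma_k$. The proof there measures all iterates in a single norm (12), and so treats the step sizes as fixed. We now examine what happens when they vary.

### 4.1 A Periodic Orbit

Requiring (7) at every iteration does not ensure convergence. Take a two-pixel image of which only the Haar mean coefficient is received:

$$Du=(u_2-u_1,0,0,0)^T,\qquad A_su=\frac{u_1+u_2}{\sqrt2},\qquad f=0,\qquad Q=I,\qquad\alpha=\frac1{\sqrt2}.$$

Condition (7) reads $\tau_k\sigma_k<1$. The iteration preserves the set of triples with $p=(r,0,0,0)^T$, $u=x(-1,1)^T/\sqrt2$ and $\lambda=0$. On this set it reads

$$r^{k+1}=\Pi_{[-1,1]}(r^k+\tau_kx^k),\qquad x^{k+1}=x^k-\sigma_k(2r^{k+1}-r^k).$$

Let $(\tau_k,\sigma_k)$ be $(2/3,1)$ for even $k$ and $(2/9,3)$ for odd $k$. Then $\tau_k\sigma_k=2/3$ for all $k$, but starting at $k=0$ the pair $(r,x)$ follows the cycle

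$$(-1,3)\to(1,0)\to(1,-3)\to(-1,0)\to(-1,3).$$

Some restriction on the variation of the step sizes is therefore necessary.

### 4.2 Step Sizes of Bounded Variation

Call $s=(\tau,\sigma)$ *admissible* if both entries are positive and (7) holds. The usual variable metric argument (see [5], and [2] for PDHG) extends Theorem 3.2 as follows.

**Corollary 4.1.** *Suppose that the pairs $s_k=(\tau_k,\sigma_k)$ are admissible, that $\sum_k\|s_{k+1}-s_k\|<\infty$, and that $s=\lim s_k$ is admissible. Then, from any initial point, the iteration (3)–(6) with step sizes $s_k$ converges to a saddle point of (2).*

*Proof.* Write $z=(p,u,\lambda)$. For an admissible pair $t$, let $N_t(z)$ be the norm given by (12), and let $R_tz$ be the result of one iteration. The map $(t,z)\mapsto R_tz$ is continuous, because (5) is a linear system with the positive definite matrix $Q/\sigma+A_s^TA_s$.

The pairs $s_k$ and $s$ form a compact set of admissible pairs, so their norms are uniformly equivalent to the Euclidean norm. It follows from (12) that $N_{s_{k+1}}\le(1+\epsilon_k)N_{s_k}$, where $\epsilon_k$ is a constant multiple of $\|s_{k+1}-s_k\|$.

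Let $z^*$ be any saddle point and put $d_k=N_{s_k}(z^k-z^*)$. By (11), $d_{k+1}\le(1+\epsilon_k)d_k$, so $d_k/\prod_{j<k}(1+\epsilon_j)$ is nonincreasing. The product converges, and hence $d_k$ has a finite limit $d$. Therefore $(z^k)$ is bounded and $N_s(z^k-z^*)\to d$.

If $\hat z$ is a cluster point, so is $R_s\hat z$. Both lie at $N_s$-distance $d$ from $z^*$, so (11) gives $R_s\hat z=\hat z$. Thus $\hat z$ is a saddle point, and the choice $z^*=\hat z$ gives $d=0$. □

## 5 Conclusion

For $\theta=1$ and fixed step sizes satisfying (7), a step of the approximated PDHG algorithm is a sum of two projections in sheared coordinates. The theorem of Ye and Zhou follows by adding the two projection inequalities and taking a cluster point. The same estimate covers step sizes of bounded variation with an admissible limit, whereas arbitrary admissible step sizes can produce a periodic orbit.

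## References

[1] S. Banert, M. Upadhyaya, and P. Giselsson, *The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$*, arXiv:2309.03998, 2023.

[2] A. Chambolle, C. Delplancke, M. J. Ehrhardt, C.-B. Schönlieb, and J. Tang, *Stochastic primal dual hybrid gradient algorithm with adaptive step-sizes*, arXiv:2301.02511, 2023.

[3] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, J. Math. Imaging Vis., 40 (2011), pp. 120–145.

[4] T. Chan, J. Shen, and H. Zhou, *Total variation wavelet inpainting*, J. Math. Imaging Vis., 25 (2006), pp. 107–125.

[5] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[6] L. Condat, *A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms*, J. Optim. Theory Appl., 158 (2013), pp. 460–479.

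[7] L. Condat, D. Kitahara, A. Contreras, and A. Hirabayashi, *Proximal splitting algorithms for convex optimization: A tour of recent advances, with new twists*, arXiv:1912.00137, 2019.

[8] B. He and X. Yuan, *Convergence analysis of primal-dual algorithms for a saddle-point problem: From contraction perspective*, SIAM J. Imaging Sci., 5 (2012), pp. 119–149.

[9] M. A. Krasnosel'skii, *Two remarks on the method of successive approximations*, Uspekhi Mat. Nauk, 10 (1955), pp. 123–127.

[10] P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979), pp. 964–979.

[11] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[12] W. M. Moursi and Y. Zinchenko, *A note on the equivalence of operator splitting methods*, arXiv:1806.03353, 2018.

[13] D. O'Connor and L. Vandenberghe, *On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting*, Math. Program., 179 (2020), pp. 85–108.

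[14] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970. (General background for Section 2.2.)

[15] M. Upadhyaya, *The Chambolle–Pock method converges weakly with $0<\theta\le1/2$ and $\tau\sigma\|L\|^2<4\theta(2-\theta)/(1-2\theta+9\theta^2-4\theta^3)$*, arXiv:2604.06423, 2026.

[16] X. Ye and H. Zhou, *Fast total variation wavelet inpainting via approximated primal-dual hybrid gradient algorithm*, Inverse Probl. Imaging, 7 (2013), pp. 1031–1050. (Equation and theorem numbers refer to the preprint version.)

[17] M. Zhu and T. Chan, *An efficient primal-dual hybrid gradient algorithm for total variation image restoration*, CAM Report 08-34, UCLA, 2008.
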